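# Incremental Value Iteration for Time-Aggregated Markov Decision Processes at the Pace of an Optimal Policy

Claude

*Autonomous unpublished manuscript*

***Abstract*—We consider finite time-aggregated Markov decision processes (MDPs) whose optimal average cost does not depend on the initial state. Known results give an $\epsilon$-optimal policy in $O(\sigma/(\epsilon B_l))$ sweeps, where $\sigma$ is the span of the optimal relative values and expected segment lengths lie in $[B_l,B_u]$. We replace $B_l$ by the mean segment length $\nu$ of a unichain policy attaining the optimality equation, at the cost of a start-up term independent of $\epsilon$. The algorithm knows neither $\sigma$ nor $\nu$. For possibly randomized algorithms that learn the costs through sweeps, we prove three worst-case lower bounds. The term $\sigma/(\epsilon\nu)$ is optimal. Stopping with a guarantee still takes order $\sigma/(\epsilon B_l)$ sweeps. When no tolerance is supplied, a factor $\log\log(B_u/B_l)$ is unavoidable, and a second algorithm attains this factor in its leading term.**

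***Index Terms*—Fractional cost, Markov decision processes (MDPs), oracle complexity, time aggregation, value iteration.**

## I. INTRODUCTION

In many average-cost MDPs, decisions are made only on a subset of the states. Time aggregation [2] observes the process at its visits to this subset and treats each segment between visits as one transition. This reduces the size of a value iteration sweep. Since each sweep now looks a whole segment ahead, one may also expect fewer sweeps. This note determines how large that second saving is.

Sun, Zhao and Luh [1] introduced incremental value iteration for these problems, weakening the assumptions of Ren and Krogh [3]. Let $B_l$ and $B_u$ be lower and upper bounds on the expected segment lengths. Their main result [1, Theorem 3] assumes that every policy is ergodic. It gives geometric convergence of a cost parameter, with a guaranteed factor no smaller than $1-B_l/B_u$, finite termination, and a loss bound proportional to $1/B_l$. It does not bound the total number of sweeps.

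Later work reduced time-aggregated MDPs to standard MDPs [4] and treated them as semi-Markov processes [5]. Schweitzer's transformation [6] gives a standard MDP with the same relative values and with the optimal average cost multiplied by $B_l$. If the relative values have span $\sigma$, anchored value iteration on this MDP has loss at most $4\sigma/((k+1)B_l)$ after $k$ iterations, by Lee and Ryu [7, Corollary 2]. The methods of [8] and [9] give the same order. To our knowledge, $O(\sigma/(\epsilon B_l))$ sweeps is the best span-based bound available. Geometric rates are also known, but they involve an additional condition number [10].

One short action anywhere in the model forces $B_l=1$, even if no good policy uses it. These bounds then show no saving in sweeps. We replace $B_l$ by the mean segment length $\nu$ of an optimal policy. Up to an absolute constant, this improves the leading term by the factor $\nu/B_l$, which can be as large as $B_u/B_l$. Ergodicity is replaced by the assumption that the optimal average cost does not depend on the initial state.

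Section II describes the model and two tests for the cost parameter. Section III distributes a budget of sweeps among such tests. Section IV contains the main theorem and a version that needs no tolerance. Section V proves the corresponding lower bounds. Unlike the lower bounds of [7], they concern the loss of the policy and impose no linear-span condition on the iterates.

## II. TIME-AGGREGATED MDPs

### A. The Model

Consider an MDP with finitely many states and actions. Decisions are made on $\mathcal S_1$, which is reached with probability one from every other state. Following [1], let $H_f(i,a)$ and $H_1(i,a)$ be the expected cost and length of a segment started at $i\in\mathcal S_1$ with action $a$. Let $\tilde p^a(i,j)$ be the probability that the next segment starts at $j$. We have $1\le B_l\le H_1(i,a)\le B_u$, and we write $\kappa=B_u/B_l$. Define
$$r_\delta=H_f-\delta H_1,\qquad (T_\delta v)(i)=\min_a\Big\{r_\delta(i,a)+\sum_{j\in\mathcal S_1}\tilde p^a(i,j)v(j)\Big\}.$$
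A *sweep* computes $T_\delta v$ and a greedy (minimizing) policy.

Vector inequalities are componentwise, scalars also denote constant vectors, and $sp(v)=\max v-\min v$. The map $T_\delta$ is monotone, commutes with adding constants, and is nonincreasing in $\delta$.

Policies are stationary and deterministic. On a recurrent class of the embedded chain $\tilde P^\phi$, with stationary vector $\tilde\pi$, the average cost of $\phi$ is [2]
$$\tilde\pi H_f^\phi\big/\tilde\pi H_1^\phi. \tag{1}$$
The average cost from any initial state is a convex combination of these ratios. Let $\eta^\phi$ be its maximum over initial states.

*Standing Assumption:* There are a scalar $\eta^*$ and a vector $h^*$ with $T_{\eta^*}h^*=h^*$.

By (1), $\eta^*$ is then the optimal average cost from every state. Conversely, if the optimal average cost is state-independent, the original MDP has a solution of its optimality equation [11, Ch. 9], and its restriction to $\mathcal S_1$ is such an $h^*$. Ergodic and weakly communicating MDPs are therefore covered. The *loss* of $\phi$ is $\eta^\phi-\eta^*$, and $\phi$ is *$\epsilon$-optimal* if its loss is at most $\epsilon$.

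*Definition:* The model has *profile* $(\sigma,\nu,t)$, where $\nu\ge B_l$ and $t\ge0$, if $sp(h^*)\le\sigma$ and there are a policy $\mathcal L$ and a vector $h$ with $sp(h)\le\sigma$ such that
$$r^{\mathcal L}_{\eta^*}+\tilde P^{\mathcal L}h=h,\qquad \sum_{j=0}^{k-1}(\tilde P^{\mathcal L})^jH_1^{\mathcal L}\ge\nu(k-t)\quad(k\ge1). \tag{2}$$

Thus $k$ segments of one optimal policy last at least $\nu(k-t)$ in expectation. The triple $(\sigma,B_l,0)$ is a profile for every $\sigma\ge sp(h^*)$.

The main example is the following. Let $\mathcal L$ be unichain and attain the minimum in $T_{\eta^*}h^*$. Let $\bar n=\tilde\pi H_1^{\mathcal L}$ be its mean segment length, and let $\psi$ solve the Poisson equation $\psi+\bar n=H_1^{\mathcal L}+\tilde P^{\mathcal L}\psi$. The sum in (2) equals $k\bar n+\psi-(\tilde P^{\mathcal L})^k\psi$. Hence
$$\sigma=sp(h^*),\qquad \nu=\bar n,\qquad t=sp(\psi)/\bar n \tag{3}$$
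is a profile. Our algorithms do not use a profile, so their bounds hold for all profiles at once.

### B. Two Tests for the Cost Parameter

The following tests adapt the sign test of Allamigeon, Gaubert, Katz and Skomra [9, Theorem 10]. Truncation at zero lets the first one return a stationary policy.

*Upper test $U(\delta,k)$:* Set $v_0=0$ and $v_{m+1}=\min\{0,T_\delta v_m\}$. The test passes if $T_\delta v_m\le0$ for some $m<k$. It then returns the greedy policy of that sweep.

*Lower test $L(\delta,k)$:* The test passes if $T_\delta^k0\ge0$.

Each test takes at most $k$ sweeps.

*Theorem 1:* Let $(\sigma,\nu,t)$ be a profile.

a) If $U(\delta,k)$ returns $\phi$, then $\eta^\phi\le\delta$. If $L(\delta,k)$ passes, then $\eta^*\ge\delta$.

b) $U(\delta,k)$ passes if $\delta\ge\eta^*$ and $(\delta-\eta^*)\nu(k-t)\ge\sigma$.

c) $L(\delta,k)$ passes if $(\eta^*-\delta)kB_l\ge\sigma$.

d) If $U(\delta,k)$ passes, so does $U(\delta',k)$ for every $\delta'\ge\delta$.

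*Proof:*

a) Since $v_1\le v_0$, monotonicity gives $v_{m+1}\le v_m$ for all $m$. At a passing sweep,
$$r_\delta^\phi+\tilde P^\phi v_m=T_\delta v_m=v_{m+1}\le v_m.$$
Multiplying by any stationary vector gives $\tilde\pi r_\delta^\phi\le0$, so $\eta^\phi\le\delta$ by (1). If the lower test passes, every policy satisfies $\sum_{j<k}(\tilde P^\phi)^jr_\delta^\phi\ge T_\delta^k0\ge0$. Hence $\tilde\pi r_\delta^\phi\ge0$, and all ratios (1) are at least $\delta$.

b) By induction, $v_m\le T_\delta^m0$. Using (2),
$$T_\delta v_{k-1}\le\sum_{j<k}(\tilde P^{\mathcal L})^jr_\delta^{\mathcal L}\le h-(\tilde P^{\mathcal L})^kh-(\delta-\eta^*)\nu(k-t)\le0.$$

c) Here $\delta\le\eta^*$, so $T_\delta v\ge T_{\eta^*}v+(\eta^*-\delta)B_l$ for every $v$. Since $0\ge h^*-\max h^*$, we obtain $T_\delta^k0\ge h^*-\max h^*+(\eta^*-\delta)kB_l\ge0$.

d) By induction, $v_m$ and $T_\delta v_m$ are nonincreasing in $\delta$. □

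All algorithms begin with one pass over the data, not counted below. It computes $\rho(i)=\min_aH_f(i,a)/H_1(i,a)$ and a minimizing policy $\phi_0$. Put $\rho^-=\min\rho$, $\rho^+=\max\rho$ and $D=\rho^+-\rho^-$. The test $U(\delta,1)$ passes exactly when $\delta\ge\rho^+$, and $L(\delta,1)$ passes exactly when $\delta\le\rho^-$. Theorem 1 with the profile $(\sigma,B_l,0)$, together with (1), gives
$$\rho^-\le\eta^*\le\eta^{\phi_0}\le\rho^+,\qquad D\le2\sigma/B_l. \tag{4}$$

## III. AN INCREMENTAL APPROACH WITH A SWEEP BUDGET

Bisection on $\delta$ is classical for ratio problems [12]. Here it meets a difficulty: a trial value close to $\eta^*$ may take very long to decide, and the time needed depends on policies other than $\mathcal L$. We therefore use only upper tests, abandon each after a prescribed number of sweeps, and let successive search intervals overlap.

If $D\le\epsilon$, then $\phi_0$ is already $\epsilon$-optimal. Assume $0<\epsilon<D$ and set
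$$J=\lceil\log_{3/2}(2D/\epsilon)\rceil\ge2.$$

**Algorithm 1 (Incremental Descent With Budget $b\ge J$)**

1) Set $\delta_0=\rho^+$ and $\phi=\phi_0$.
2) For $j=0,\dots,J-1$, let
$$s_j=\frac D3\Big(\frac23\Big)^j,\qquad k_j=\Big\lceil\frac bJ+b\Big(\frac23\Big)^{J-j}\Big\rceil,$$
and run $U(\delta_j-s_j,k_j)$. If it passes, set $\delta_{j+1}=\delta_j-s_j$ and replace $\phi$ by the returned policy. Otherwise set $\delta_{j+1}=\delta_j$.
3) Return $(\delta_J,\phi)$.

*Theorem 2:* Let $(\sigma,\nu,t)$ be a profile.

a) Algorithm 1 uses at most $4b$ sweeps, and $\eta^\phi\le\delta_J$.

b) If $b\ge\max\{tJ,\,9\sigma/(\epsilon\nu)\}$, then $0\le\delta_j-\eta^*\le(2/3)^jD$ for $j\le J$. In particular, $\delta_J\le\eta^*+\epsilon/2$.

*Proof:*

a) We have $\sum_jk_j\le J+b+2b\le4b$. By (4) and Theorem 1a), the current policy satisfies $\eta^\phi\le\delta_j$ throughout. This also gives $\delta_j\ge\eta^*$.

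b) The choice of $J$ gives $\epsilon/3<(2/3)^JD\le\epsilon/2$, so $s_j>(\epsilon/9)(3/2)^{J-j}$. Therefore
$$k_j\ge t+\sigma/(\nu s_j). \tag{5}$$
We show by induction that $\delta_j-\eta^*\le3s_j$. For $j=0$ this follows from (4). If test $j$ passes, then $\delta_{j+1}-\eta^*\le2s_j=3s_{j+1}$. If it fails, then (5) and Theorem 1b) imply $\delta_j-s_j<\eta^*+s_j$, which gives the same bound. □

## IV. INCREMENTAL VALUE ITERATION

### A. A Given Tolerance

Algorithm 1 depends on the unknown profile only through the single number $b$, which can be found by doubling.

**Algorithm 2 (Incremental Value Iteration With Tolerance $\epsilon$)**

1) Set $(\delta,\phi)=(\rho^+,\phi_0)$ and $b=J$.
2) Run Algorithm 1 with budget $b$. If it returns a parameter smaller than $\delta$, replace $(\delta,\phi)$ by its output.
3) If $L(\delta-\epsilon,b)$ passes, stop and return $\phi$. Otherwise double $b$ and go to step 2).

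The algorithm stores a fixed number of vectors indexed by $\mathcal S_1$. It uses none of $\sigma,\nu,t,B_l,B_u$.

*Theorem 3:* Under the standing assumption, let $(\sigma,\nu,t)$ be any profile and let $0<\epsilon<D$.

a) If Algorithm 2 stops, then $\delta-\epsilon\le\eta^*\le\eta^\phi\le\delta$.

b) The stored policy is $\epsilon$-optimal, and remains so, after at most
$$20\max\Big\{\frac{9\sigma}{\epsilon\nu},\,(1+t)J\Big\}=O\Big(\frac{\sigma}{\epsilon\nu}+(1+t)\log\frac{2(1+t)\nu}{B_l}\Big) \tag{6}$$
sweeps. The implied constant is absolute.

c) The algorithm stops after at most $180\sigma/(\epsilon B_l)$ sweeps.

d) Suppose the profile is (3), and every action not used by $\mathcal L$ exceeds the minimum in $T_{\eta^*}h^*$ by at least $\epsilon\nu(1+t)/2$. Then the algorithm also stops within the bound (6).

*Proof:*

a) This follows from Theorems 1a) and 2a).

b) A round with budget $b$ uses at most $5b$ sweeps. For any $b^*\ge J$, the first budget $b\ge b^*$ is less than $2b^*$. Unless the algorithm stops earlier, that round ends within $20b^*$ sweeps in total.

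Take $b^*=\max\{9\sigma/(\epsilon\nu),(1+t)J\}$. By Theorem 2b), $\delta\le\eta^*+\epsilon/2$ in that round, and $\delta$ never increases.

For the second form of (6), put $y=\sigma/(\epsilon\nu)$. By (4), $J\le1+\log_{3/2}(4y\nu/B_l)$. Now use $\ln y\le y/(1+t)+\ln(1+t)$.

c) Put $x=\sigma/(\epsilon B_l)$. By (4), $x>1/2$ and $J\le1+\log_{3/2}(4x)\le9x$. Apply the argument of b) to the profile $(\sigma,B_l,0)$, for which $b^*=9x$. In the first round with $b\ge9x$ we have $\delta-\epsilon\le\eta^*-\epsilon/2$. The lower test passes by Theorem 1c).

d) Put $s=\epsilon/2$ and $g=h^*+s\psi$. For an action of $\mathcal L$, the quantity
$$r_{\eta^*-s}(i,a)+\sum_j\tilde p^a(i,j)g(j)-g(i)$$
equals $s\nu$. For any other action it is at least $s\nu(1+t)-s\cdot sp(\psi)=s\nu$. Thus $T_{\eta^*-s}\,g\ge g+s\nu$, and
$$T_{\eta^*-s}^b0\ge bs\nu-sp(g)\ge s\nu(b-t)-\sigma.$$
In the round identified in b), $t\le b/2$ and $\sigma/(s\nu)\le2b/9$, so the right side is nonnegative. Since $\delta-\epsilon\le\eta^*-s$, the lower test passes. □

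### B. No Given Tolerance

One may instead want a small loss whenever the computation is interrupted. The appropriate step size is then unknown over a range of order $\kappa$. We find it by binary search on its logarithm, a device also used in [13]. Put
$$m=\lceil\log_2(12\kappa)\rceil,\qquad G=1+\lceil\log_2(m+2)\rceil=O(\log\log(4\kappa)).$$

**Algorithm 3 (Incremental Value Iteration Without a Tolerance)**

Start with $\lambda=\rho^-$, $\delta=\rho^+$ and $\phi=\phi_0$. In stage $n=1,2,4,\dots$, repeat the following three times.

1) Set $w=\delta-\lambda$.
2) By binary search, find the largest $s\in\{w2^{-j}:0\le j\le m\}$ for which $U(\delta-s,n)$ passes. If there is one, decrease $\delta$ by $s$ and store the returned policy as $\phi$.
3) If $L(\lambda+w/3,n)$ passes, increase $\lambda$ by $w/3$.

*Theorem 4:* Let $(\sigma,\nu,t)$ be a profile.

a) Stage $n$ ends within $6Gn$ sweeps in total.

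b) At that time,
$$\eta^\phi-\eta^*\le\frac{6\sigma}{\nu n}+\frac{11\sigma t^2}{B_ln^3}.$$

In particular, after $k\ge6G$ sweeps the loss is at most $72G\sigma/(\nu k)+O(G^3\sigma t^2/(B_lk^3))$.

*Proof:*

a) Binary search is valid by Theorem 1d). Each repetition uses at most $G$ tests, so stage $n$ uses at most $3Gn$ sweeps. Sum over the stages.

b) By Theorem 1a), $\lambda\le\eta^*\le\eta^\phi\le\delta$ throughout. We first bound the width $w$, which never increases.

Put $a_n=\sigma/(nB_l)$ and suppose $w\ge6a_n$. If $\eta^*\ge\lambda+w/2$, the lower test passes. Otherwise $U(\delta-w/4,n)$ passes. In both cases the new width is at most $3w/4$. Initially $w\le2a_1$. Since $(3/4)^3<1/2$, a stage that starts with $w\le12a_n$ ends with $w\le6a_n=12a_{2n}$. Hence $w\le12a_n$ throughout stage $n$.

Next put $\theta_n=\sigma/\max\{nB_l,\nu(n-t)\}$. The test $U(\delta',n)$ passes whenever $\delta'\ge\eta^*+\theta_n$. Since (2) implies $\nu\le B_u$, the smallest step satisfies
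$$w2^{-m}\le\sigma/(nB_u)\le\theta_n.$$
Let $e=\delta-\eta^*\le w$. If $e\ge2\theta_n$, some available step lies in $[(e-\theta_n)/2,\ e-\theta_n]$, and its test passes. The new value of $e$ is then at most $e/2+\theta_n$. This bound also holds when $e<2\theta_n$, because $e$ never increases.

The value $e_n$ at the end of stage $n$ therefore satisfies $e_n\le e_{n/2}/8+2\theta_n$ for $n\ge2$, and $e_1\le\rho^+-\eta^*\le\theta_1$. Consequently
$$e_n\le2\sum_{p=1,2,4,\dots,n}(p/n)^3\theta_p.$$
For $p\ge2t$ use $\theta_p\le2\sigma/(\nu p)$. These terms total at most $16\sigma/(3\nu n)$. For $p<2t$ use $\theta_p\le\sigma/(pB_l)$. These terms total at most $32\sigma t^2/(3B_ln^3)$.

Finally, after $k\ge6G$ sweeps a stage with $n\ge k/(12G)$ is complete. □

## V. LOWER BOUNDS

A *sweep algorithm* is given the states, actions, transition probabilities, segment lengths and the vector $\rho$. It obtains further information on the costs only by choosing a scalar $\delta$ and a vector $v$. It then receives $T_\delta v$ and a greedy policy, with ties broken in a fixed order. It may randomize and use unlimited memory and computation. Algorithms 1–3 and the incremental value iteration of [1] are of this kind, since one sweep at $(\rho^+,0)$ supplies a policy that can serve as $\phi_0$.

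*Theorem 5:* Let $\sigma>0$ and let $k\ge1$ be an integer.

a) Let $\nu\ge1$. For every sweep algorithm using at most $k$ sweeps, there is a unichain model with profile $(\sigma,\nu,0)$ on which the loss is at least
$$\frac{\sigma}{8\nu(k+3)}$$
with probability at least $0.9$.

b) Let $d$ be an integer with $2\le d\le k-3$. For every sweep algorithm using at most $k$ sweeps, there is a unichain model with $\kappa\le(2^{d+3}k)^{2^{d-1}}$ and a profile $(\sigma,\nu,0)$ on which the loss is at least
$$\frac{(d+3)\sigma}{88\,\nu k}$$
with probability at least $0.4$.

c) Let $1\le B_l\le B_u$ and $0<\epsilon<\sigma/(8B_l(k+3))$. Suppose a sweep algorithm stops with an $\epsilon$-optimal policy with probability at least $0.9$ on every unichain model. Then, on some such model with lengths in $[B_l,B_u]$ and profile $(\sigma,B_u,0)$, it uses more than $k$ sweeps with probability at least $0.7$.

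Parts a) and c) match the leading term of Theorem 3b) and the bound of Theorem 3c). In b), taking $2^d\ge\log_2k$ gives $\log_2\log_2\kappa\le2d+1$. The factor $G$ in Theorem 4 therefore cannot be replaced by $o(\log\log\kappa)$, even for an algorithm that knows $\sigma$ and $k$.

*Proof:* We use a random model whose structure is revealed one layer per query, a standard method in oracle complexity [14]. To obtain the factor $d$, we nest the hidden sets according to the dyadic intervals of a binary indexed tree [15]. Scaling the costs reduces the proof to $\sigma=2$.

**Step 1: The models.** Fix integers $d,K\ge1$, and put $M=2^d$ and $\ell=K+2$. For $u\in\{1,\dots,M\}$, let $\beta(u)$ be the largest power of two dividing $u$. Define the integer intervals
$$C_u=(u-\beta(u),\,u],\qquad I_u=(u-\beta(u),\,u+\beta(u)).$$
They have the following properties.

- (F1) Any two sets $C_u$ are nested or disjoint. If $C_u\subsetneq C_{u'}$, then $I_u\subset C_{u'}\setminus\{u'\}\subset I_{u'}$.
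- (F2) If $u<M$, then $C_u\subset I_u\subset C_{u+\beta(u)}$.
- (F3) The numbers $1,\dots,M-1$ form a binary tree with root $M/2$, in which an even $u$ has children $u\pm\beta(u)/2$. The subtree of $u$ is $I_u$. If $u'\notin I_u$, then $C_{u'}$ contains $I_u$ or is disjoint from it.

For (F1), the $C_u$ are dyadic intervals, and in a strict inclusion both endpoints of $C_{u'}$ are multiples of $\beta(u)$ different from $u$. For (F2), use $\beta(u+\beta(u))\ge2\beta(u)$. For the last claim of (F3), such a $C_{u'}$ that meets $I_u$ contains $u+\beta(u)$, and hence contains $C_{u+\beta(u)}$.

The set $\mathcal S_1$ consists of layers $0,\dots,K+1$. Layer $0$ is a single state $o$, and every other layer has $N$ states. Each state has a hidden *type* in $\{1,\dots,M\}$. The odd numbers below $M$, which are the leaves of the tree, are called *levels*.

A move from type $a$ to type $a'$ is *open at level $j$* if some $u$ with $a\in C_u$ satisfies
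$$\big(a'=u\ \text{ and }\ j>u-\beta(u)\big)\qquad\text{or}\qquad\big(a'\in C_u\ \text{ and }\ j\ge u\big). \tag{7}$$
An open move stays open at higher levels, and moves to type $M$ are always open. In (7) we may require $j\in I_u$. Indeed, otherwise $j\ge u+\beta(u)$, and by (F2) we can replace $u$ by $u+\beta(u)$ and repeat.

Put
$$R=2M\ell+1,\qquad n_j=R^{(j-1)/2},\qquad c_j=\frac{M-j}{2M\ell}.$$
The actions are as follows.

- A state in layers $0,\dots,K$ has an action $(y,j)$ for each state $y$ in the next layer and each level $j$. It leads to $y$ and has length $n_j$. It costs $c_j$ if the move is open at level $j$, and $c_j+1$ otherwise.
- A state in the last layer has one action for each level $j$. It leads to $o$ and has length $n_j$. It costs $c_j-1$ if the type of the state is at most $j$, and $c_j$ otherwise.

Ties are broken by level and then by a fixed order of the states. The term "first minimizer" refers to this order.

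These data come from a time-aggregated MDP. For each $y$, add an uncontrolled zero-cost state that moves to $y$ with probability $1/B_u$ per step and otherwise stays. An action with target $y$ and length $n$ enters this state with probability $(n-1)/B_u$ and otherwise goes directly to $y$. Every policy reaches $o$ from every state, so the model is unichain.

**Step 2: The optimal policy.** Suppose the type of $o$ is a level $z$, and every type occurs in each of the layers $1,\dots,K+1$. A policy determines one cycle through $o$. If this cycle has negative cost, all its moves are open and its last action earns the reduction by one.

Consider a negative cycle using only levels $j\le z$. By (7), an open move from a type $a\ge z$ cannot lower the type. The first alternative gives $a'=u\ge a$, and the second forces $u=a=j=z$, where $C_z=\{z\}$. The last type is at most $z$, so all types on the cycle equal $z$. By (7) and the rule for the last layer, all levels then equal $z$.

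Such a cycle exists, and its ratio is $(\ell c_z-1)/(\ell n_z)\le-1/(2\ell n_z)$. A cycle using a level above $z$ has ratio at least $-1/(Rn_z)\ge-1/(4\ell n_z)$. Thus $\eta^*=(\ell c_z-1)/(\ell n_z)$, and
$$\text{a policy that does not move from }o\text{ to type }z\text{ has loss at least }\frac1{4\ell n_z}. \tag{8}$$

Let $\mathcal L$ use level $z$ everywhere. In layers $0,\dots,K$, let it move from type $z$ to type $z$ and from other types to type $M$. Each of its actions has $r_{\eta^*}=1/\ell$, less a possible reduction by one in the last layer. Let $h(x)$ be the sum of $r_{\eta^*}$ under $\mathcal L$ from $x$ until $o$ is reached. Let $h^*(x)$ be the least such sum over all paths, and set $h(o)=h^*(o)=0$.

Every cycle has a nonnegative $r_{\eta^*}$-sum, and the cycle of $\mathcal L$ has sum zero. So $h$ satisfies (2) and $T_{\eta^*}h^*=h^*$. Since $\eta^*<0$, we have $-1\le h^*\le h\le1$. Hence $(2,n_z,0)$ is a profile.

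**Step 3: A sweep sees at most two levels.** Fix $\delta$, and put $s=-\delta$ and $\gamma=1/(M\ell)=c_j-c_{j+2}$. Let $w$ be the largest level with $sn_w\le\gamma$, or $w=1$ if there is none.

If $j<w$, then $c_j+sn_j>c_w+sn_w$, and a move open at $j$ is open at $w$. If $j>w+2$, then $s(n_j-n_w)>(R-1)\gamma=2$, which exceeds any difference in cost between $(y,j)$ and $(y,w)$. In both cases $(y,j)$ is strictly worse than $(y,w)$.

A *probe* $(j,v)$ returns, for each state $x$ in layers $0,\dots,K$, the first minimizer of $v$ among the targets open from $x$ at level $j$. To find the best level-$j$ action, compare this target with the first minimizer of $v$ over the whole next layer, charged one extra unit. Therefore, if the types in the last layer are known, a sweep can be computed from at most two probes, at levels $w$ and $w+2$.

The vector $\rho$ carries no further information. It equals $c_{M-1}/n_{M-1}$ outside the last layer.

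**Step 4: What a probe reveals.** Let $q_u$ count the probes made so far with level in $I_u$. On every layer $r\ge K+1-q_u$ we *disclose* $C_u$, meaning that we announce which states have types in $C_u$. The set $C_M$ counts as disclosed everywhere. The last layer is thus fully disclosed at the start. By (F1), if $C_u$ is disclosed on a layer, so is every $C_{u'}\supset C_u$.

On a given layer, the *cell* of $u$ consists of the states for which $C_u$ is the smallest disclosed set containing their type. Call a probe $(j,v)$ *regular* if, just before it, the first minimizer of $v$ in each nonempty cell $u$ of layers $1,\dots,K+1$ has type $u$.

Consider a state $x$ of type $a$ in layer $r\le K$. Call $u$ *relevant* if $a\in C_u$ and $j\in I_u$. The set $Y$ of open targets is the union of the sets $Y_u$ over relevant $u$. Here $Y_u$ consists of the states of layer $r+1$ with type $u$ if $j<u$, and with type in $C_u$ if $j\ge u$.

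Define a second union $V$, taken only over those relevant $u$ for which $C_u$ was disclosed on layer $r+1$ before the probe. Such a $u$ contributes its cell on that layer if $j<u$, and $Y_u$ if $j\ge u$. Every $C_u$ with $j\in I_u$ that was disclosed on layer $r+1$ is disclosed on layer $r$ after the probe. Hence $V$ is determined by the disclosures after the probe.

We claim that $Y\subset V$. For a disclosed relevant $u$, the inclusion $Y_u\subset V$ is immediate. For an undisclosed relevant $u$, let $C_{u'}$ be the smallest disclosed set containing $C_u$. No subset of $C_u$ is disclosed, so $Y_u$ lies in the cell of $u'$. By (F1), $u'$ is relevant and $j<u'$. That cell is therefore part of $V$, which proves the claim.

If the probe is regular, the first minimizer of $v$ on $V$ belongs to $Y$. It is then the true answer for $x$.

Define the *ideal run* by answering every probe with the first minimizer on $V$, or with a fixed state if $V$ is empty, and by supplying $\rho$ as described in Step 3. This run depends only on the algorithm's random seed and the disclosures. If all types occur in each of the layers $1,\dots,K+1$ and all probes of the ideal run are regular, it coincides with the real run.

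Now choose $z$ uniformly among the levels. Independently give each other state type $a$ with probability proportional to $\xi^{M-a}$, where $0<\xi\le1/2$. Given the seed and the disclosures of the ideal run, the types remain independent. A state other than $o$ in the cell of $u$ has $u$ as its largest possible type, so its type differs from $u$ with conditional probability at most $2\xi$. Consider three exceptional events.

1. One of the first $2k$ probes is irregular. This has probability at most $4\xi k(K+1)M$.
2. The ideal run ends with $q_z<K$, yet its policy moves from $o$ to type $z$. This has probability at most $2\xi$, because $C_z$ is undisclosed on layer $1$ and the chosen state lies in a cell $u\ne z$.
3. Some type is missing from one of the layers $1,\dots,K+1$.

Choose $\xi$ small and then $N$ large, so that these events have total probability at most $0.1$. Outside them, $q_z<K$ implies the loss (8).

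**Step 5: Counting probes.** We show that if the ideal run always makes fewer than $K(d+3)/4$ probes, then
$$\Pr(q_z\ge K\text{ at the end})\le1/2. \tag{9}$$
Fix the seed and all types except $z$, and let $u<M$ be even. While $q_u\le K$, no $C_{u'}$ with $u'\in I_u$ is disclosed on layer $0$. By (F3), the ideal run is therefore the same for all $z\in I_u$, up to and including the $K$th probe with level in $I_u$. Mark a child of $u$ whose subtree receives at most half of these first $K$ probes. If there are fewer than $K$, mark either child.

The marks do not depend on $z$. The number $X$ of marked nodes on the path from the root to $z$ is thus binomial with parameters $d-1$ and $1/2$.

Suppose $q_z\ge K$. Each step on this path from $u$ to a marked child $u'$ accounts for at least $K/2$ probes with levels in $I_u\setminus I_{u'}$. These sets of levels are disjoint and exclude $z$. There are therefore at least $K+XK/2$ probes. This forces $X<(d-1)/2$, which proves (9).

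**Step 6: Conclusion.** In each part, a probability bound averaged over the random model gives one model with that bound.

a) Take $d=1$ and $K=k+1$. There is one level, so each sweep needs one probe and $q_z\le k<K$. Apply (8) with $\ell=k+3$, after multiplying all lengths by $\nu$.

b) Take $K=\lfloor8k/(d+3)\rfloor+1$. Then $2k<K(d+3)/4$ and $\ell\le11k/(d+3)$. By (8) and (9), with probability at least $0.4$ the loss is at least $(d+3)/(44kn_z)$, where $\nu=n_z$. Also $R\le8Mk$, so $\kappa=R^{M/2-1}$ satisfies the stated bound.

c) Use the models of a) with length $B_l$. At every state add an action of length $B_u$ and cost zero that leads to $o$. These actions are known, so sweeps and $\rho$ reveal nothing new. A cycle using one of them has nonnegative cost, so (8) still holds, with $n_z=B_l$. Let $E$ be the event that the ideal run stops within $k$ sweeps. Outside the exceptional events, $E$ implies a wrong answer. Hence $\Pr(E)\le0.2$.

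Now give $o$ type $2$. Open moves preserve this type, so no cycle has negative cost. The policy using the new action everywhere is optimal, with $\eta^*=0$, $h=0$ and $-1\le h^*\le0$. Thus $(2,B_u,0)$ is a profile.

The first $k$ sweeps of the ideal run are unchanged, because $C_1$ is not yet disclosed on layer $0$. The real run therefore continues beyond $k$ sweeps with probability at least $1-0.2-0.1=0.7$. □

## VI. CONCLUDING REMARKS

When the optimal average cost is state-independent, time aggregation divides the worst-case number of sweeps needed to find a good policy by the mean segment length of an optimal policy, apart from a start-up term. The shortest segment governs the worst-case time needed to certify that policy. The upper bounds use only $B_l>0$, so they also apply to finite semi-Markov decision processes and to fractional costs with positive denominators under the same assumption.

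We have not shown that the start-up term in (6) is optimal, and we have not optimized the constants. The lower bounds concern sweeps with a scalar parameter, on models whose size grows with $k$. Models whose optimal average cost varies with the initial state are not covered.

## REFERENCES

[1] T. Sun, Q. Zhao, and P. B. Luh, "Incremental value iteration for time-aggregated Markov-decision processes," *IEEE Trans. Autom. Control*, vol. 52, no. 11, pp. 2177–2182, 2007.

[2] X.-R. Cao, Z. Ren, S. Bhatnagar, M. Fu, and S. Marcus, "A time aggregation approach to Markov decision processes," *Automatica*, vol. 38, pp. 929–943, 2002.

[3] Z. Ren and B. H. Krogh, "Markov decision processes with fractional costs," *IEEE Trans. Autom. Control*, vol. 50, pp. 646–650, 2005.

[4] E. F. Arruda and M. D. Fragoso, "Time aggregated Markov decision processes via standard dynamic programming," *Oper. Res. Lett.*, vol. 39, 2011.

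[5] Y. Li and X. Wu, "A unified approach to time-aggregated Markov decision processes," *Automatica*, vol. 67, pp. 77–84, 2016.

[6] P. J. Schweitzer, "Iterative solution of the functional equations of undiscounted Markov renewal programming," *J. Math. Anal. Appl.*, vol. 34, pp. 495–501, 1971.

[7] J. Lee and E. K. Ryu, "Optimal non-asymptotic rates of value iteration for average-reward MDPs," in *Proc. ICLR*, 2025, arXiv:2504.09913.

[8] M. Zurek and Y. Chen, "Faster fixed-point methods for multichain MDPs," arXiv:2506.20910, 2025.

[9] X. Allamigeon, S. Gaubert, R. D. Katz, and M. Skomra, "Universal complexity bounds based on value iteration and application to entropy games," in *Proc. ICALP*, 2022, arXiv:2206.09044.

[10] M. Zurek and Y. Chen, "Optimal model-free learning in average-reward MDPs via Bellman sharpness," arXiv:2612.02786, 2026.

[11] M. L. Puterman, *Markov Decision Processes: Discrete Stochastic Dynamic Programming*. New York: Wiley, 1994.

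[12] E. L. Lawler, *Combinatorial Optimization: Networks and Matroids*. New York: Holt, Rinehart and Winston, 1976.

[13] R. Hassin, "Approximation schemes for the restricted shortest path problem," *Math. Oper. Res.*, vol. 17, pp. 36–42, 1992.

[14] A. Nemirovski, "On parallel complexity of nonsmooth convex optimization," *J. Complexity*, vol. 10, pp. 451–463, 1994.

[15] P. M. Fenwick, "A new data structure for cumulative frequency tables," *Softw. Pract. Exper.*, vol. 24, pp. 327–336, 1994.
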